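# Nested balls and the solving of metrically subregular inclusions of order q

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the local convergence theorem of Gaydu, Geoffroy and Jean-Alexis for inclusions $f(x)+G(x)\ni 0$ in finite dimensions. Here $f$ is continuous and is approximated with order $\mu$, $G$ has closed graph, $f+G$ is metrically subregular of order $q$ at a solution, and $\mu q>1$. Every sequence of their scheme that starts close enough to this solution converges to some solution with order at least $\mu q$. The proof rests on one observation: the balls centered at the iterates, with radii four times the distance to the solution set, are nested. It recovers the original constants and needs no smallness condition on the subregularity constant.

**MSC:** 49J53, 49J40, 65J15

**Keywords:** Metric subregularity of order q • Generalized equations • Nonisolated solutions • Superlinear convergence • Nested balls

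## 1. Introduction

One of the oldest ways of finding a point in analysis is to trap it in a decreasing sequence of closed sets. We shall use this principle in its textbook form.

**Cantor's intersection theorem.**
*In a complete metric space, a decreasing sequence of nonempty closed sets whose diameters tend to zero has exactly one common point.*

The principle is well suited to problems with nonisolated solutions, where one does not know in advance which solution an iterative method will approach. For such problems the usual hypothesis is a bound on the distance to the whole solution set, such as the following one.

**Definition 1.1 ($[q]$-metric subregularity).**
Let $q\in(0,1]$. A mapping $F:\mathbb R^n\rightrightarrows\mathbb R^m$ with $0\in F(\bar x)$ is *$[q]$-metrically subregular at $\bar x$ for $0$*, with constant $\kappa\ge0$ and radius $\delta>0$, if
$$d\big(x,F^{-1}(0)\big)\le\kappa\,[d(0,F(x))]^q\qquad\text{for all}\quad x\in B_\delta(\bar x).\tag{1}$$

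In 2002, Fischer [5] developed a superlinearly convergent framework for generalized equations with nonisolated solutions, under an assumption that corresponds to $q=1$. Gaydu, Geoffroy and Jean-Alexis [6] treated $q<1$. Their main result, [6, Theorem 3.3], shows that a scheme built on approximations of order $\mu$ converges locally with order $\mu q$, provided that $\mu q>1$ and $\kappa$ is small enough. Hölder conditions of this type have since been used for the Levenberg–Marquardt method [1] and for proximal Newton methods [7].

The proof in [6] begins with an estimate for one step, derived from a characterization of subregularity by calmness. This estimate is iterated and the step lengths are summed, in order to keep the sequence near $\bar x$. The cluster point is then shown to be unique by contradiction, and the rate is obtained by letting an index tend to infinity in a further sum. Recent analyses of related methods also sum the steps; see [7, Theorem 2.5].

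The shortest version of this reasoning that we know is Roubal's [9, Lemma 3.1], written for the semismooth\* Newton method. It bounds geometric sums, verifies the Cauchy criterion, and passes to the limit both to see that the limit is a solution and to bound the error. That lemma assumes the one-step estimates along the entire sequence. To apply it, one must also show that the iterates stay where these estimates hold, which is done by induction on partial sums in [9, Theorem 3.2].

Our purpose is to replace all of these stages by a single inclusion between two balls. Attach to each point the closed ball around it whose radius is four times its distance to the solution set. The ball of each iterate turns out to lie in the ball of the preceding one. This keeps the sequence near $\bar x$, produces a solution common to all the balls, and gives the rate. No series, Cauchy estimate, cluster point or characterization of subregularity is needed. The only result we invoke is Cantor's theorem.

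The ingredients have clear precedents. The solvability of the subproblems and the one-step estimate come from [6, Lemmas 3.1 and 3.2]; we prove both here, the second directly from (1). Nested balls are familiar from the Newton–Kantorovich theory, and Pták's nondiscrete induction [8] is similar in spirit. The inequality behind our inclusion has the form $\|x-z\|\le\varphi(z)-\varphi(x)$ used by Caristi [2] and Ekeland [4], and its combination with Cantor's theorem is classical; see [3, 4]. Our contribution is the resulting proof of the theorem in [6].

Section 2 describes the scheme, states the theorem of [6] and shows that the subproblems are solvable. Section 3 contains the convergence proof, followed by remarks on the constants, the order and the infinite dimensional case.

### Notation

We write $B$ for the closed unit ball and $B_r(x)=x+rB$ for $r\ge0$. The distance from $x$ to a set $E$ is $d(x,E)$, with $d(x,\emptyset)=\infty$. By the triangle inequality,
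$$\|x-z\|+s\le t\quad\Longrightarrow\quad B_s(x)\subset B_t(z).\tag{2}$$
A sequence $x_k\to x^*$ converges *superlinearly with order $p>1$* if there is a constant $K$ such that $\|x_{k+1}-x^*\|\le K\|x_k-x^*\|^p$ for all $k$.

## 2. The method of successive approximations

### The problem

We work throughout in the setting of [6, Section 3]. The inclusion to be solved is
$$f(x)+G(x)\ni0,\tag{3}$$
with $f:\mathbb R^n\to\mathbb R^m$ continuous and $G:\mathbb R^n\rightrightarrows\mathbb R^m$ of closed graph. Its solution set $S$ is therefore closed, and we assume that a point $\bar x\in S$ is given. For each $z\in\mathbb R^n$, put $d_S(z)=d(z,S)$ and let $\pi_z$ be any point of $S$ nearest to $z$. Thus
$$\|z-\pi_z\|=d_S(z)\le\|z-\bar x\|.\tag{4}$$

Fix $M\ge0$, $\mu>1$, $\varepsilon\in(0,1)$ and a mapping $a:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$, and consider the balls
$$A(z,x)=a(z,x)+M\|x-z\|^\mu B.$$
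The approximation hypothesis is that $\|f(x)-a(z,x)\|\le M\|x-z\|^\mu$ for $x,z\in B_\varepsilon(\bar x)$. Equivalently,
$$f(x)\in A(z,x)\qquad\text{for all}\quad x,z\in B_\varepsilon(\bar x).\tag{5}$$

### The iterative scheme

The method of [6] is
$$x_{k+1}\in Z(x_k),\qquad k=0,1,2,\dots,\tag{6}$$
where
$$Z(z)=\big\{x\in\mathbb R^n\ \big|\ 0\in A(z,x)+G(x),\ \ \|x-\pi_z\|\le d_S(z)\big\}.$$

Theorem 3.3 of [6] assumes that $f+G$ is $[q]$-metrically subregular at $\bar x$ for $0$, with
$$q<1,\qquad \mu q>1,\qquad 2\kappa\,2^{q(\mu+1)}M^q<1.\tag{7}$$
It asserts that every $x_0$ in some neighborhood of $\bar x$ is the first term of a sequence that lies in $B_{\varepsilon/3}(\bar x)$, satisfies (6), and converges superlinearly with order $\mu q$ to a point of $S$.

We first check that a step can be taken.

**Lemma 2.1.**
*If $z\in B_{\varepsilon/3}(\bar x)$, then $\pi_z\in Z(z)$.*

**Proof.** By (4), $\|\pi_z-\bar x\|\le2\|z-\bar x\|\le\varepsilon$. Hence (5) gives $0\in f(\pi_z)+G(\pi_z)\subset A(z,\pi_z)+G(\pi_z)$. The norm condition in $Z(z)$ holds trivially. □

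**Remark 2.2.**
Read literally as an existence statement, the theorem of [6] already follows, even without subregularity. For $x_0\in B_{\varepsilon/6}(\bar x)$, the sequence $x_0,\pi_{x_0},\pi_{x_0},\dots$ lies in $B_{\varepsilon/3}(\bar x)$, satisfies (6) and reaches $S$ in one step. However, the argument in [6] applies to *every* choice of the iterates in (6), and this is the substance of the result. We prove that stronger statement.

## 3. Convergence under $[q]$-metric subregularity

### The nested balls

Assume that $F=f+G$ satisfies (1) and that $\mu q>1$. Put
$$p=\mu q,\qquad C=\kappa\,2^{q(\mu+1)}M^q.$$
Since $p>1$, we can fix $r>0$ such that
$$r\le\min\{\delta,\varepsilon/3\}\qquad\text{and}\qquad Cr^{p-1}\le\tfrac12.\tag{8}$$
To each $z\in\mathbb R^n$ we attach the ball
$$D(z)=B_{4d_S(z)}(z).$$

**Lemma 3.1.**
*If $D(z)\subset B_r(\bar x)$ and $x\in Z(z)$, then*
$$d_S(x)\le C\,d_S(z)^p\le\tfrac12\,d_S(z)\qquad\text{and}\qquad D(x)\subset D(z).$$

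**Proof.** Both $x$ and $z$ are within $d_S(z)$ of $\pi_z$, so $\|x-z\|\le2d_S(z)$. In particular $x,z\in D(z)\subset B_r(\bar x)$, so (1) and (5) apply. The ball $A(z,x)$ contains $f(x)$ by (5), and it meets $-G(x)$ because $x\in Z(z)$. Hence $d(0,f(x)+G(x))$ is at most its diameter $2M\|x-z\|^\mu$, and (1) gives
$$d_S(x)\le\kappa\big[2M(2d_S(z))^\mu\big]^q=C\,d_S(z)^p\le\tfrac12\,d_S(z).$$
The last inequality follows from $d_S(z)\le r$ and (8). Therefore $\|x-z\|+4d_S(x)\le4d_S(z)$, and (2) yields $D(x)\subset D(z)$. □

### Local convergence of the scheme

**Theorem 3.2.**
*In the setting of Section 2, let $f+G$ be $[q]$-metrically subregular at $\bar x$ for $0$ with constant $\kappa$ and radius $\delta$. Suppose that $\mu q>1$, let $r$ satisfy (8), and take $x_0\in B_{r/5}(\bar x)$. Then, however the iterates in (6) are chosen, the sets $Z(x_k)$ are nonempty. Every resulting sequence lies in $B_r(\bar x)\subset B_{\varepsilon/3}(\bar x)$ and converges to a solution $x^*$ of (3), with*
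$$\|x_{k+1}-x^*\|\le4C\,\|x_k-x^*\|^{\mu q}\qquad\text{for all}\quad k\ge0.$$

**Proof.** By (4), $\|x_0-\bar x\|+4d_S(x_0)\le r$, so $D(x_0)\subset B_r(\bar x)$. Whenever $D(x_k)\subset B_r(\bar x)$, the set $Z(x_k)$ is nonempty by Lemma 2.1, and Lemma 3.1 applies to each of its points. By induction the scheme is well defined, and
$$B_r(\bar x)\supset D(x_0)\supset D(x_1)\supset\cdots,\qquad d_S(x_k)\le2^{-k}d_S(x_0).$$
In particular, all iterates lie in $B_r(\bar x)$. The closed sets $S\cap D(x_k)$ decrease, their diameters tend to zero, and $\pi_{x_k}\in S\cap D(x_k)$. By Cantor's theorem they have a common point $x^*$. Since $x^*\in S\cap D(x_k)$,
$$d_S(x_k)\le\|x_k-x^*\|\le4d_S(x_k)\qquad\text{for all}\quad k.$$
Thus $x_k\to x^*$, and by Lemma 3.1
$$\|x_{k+1}-x^*\|\le4d_S(x_{k+1})\le4C\,d_S(x_k)^p\le4C\,\|x_k-x^*\|^p.\qquad\square$$

**Remark 3.3.**
Theorem 3.2 contains [6, Theorem 3.3], together with the constants obtained in its proof. The last condition in (7) says that $2C<1$, and then $r=\min\{\delta,\varepsilon/3\}<1$ satisfies (8). In [6], $\varepsilon$ is reduced if necessary so that the subregularity estimate holds on $B_\varepsilon(\bar x)$. With that convention $r=\varepsilon/3$, so we obtain the same starting ball $B_{\varepsilon/15}(\bar x)$, and the factor $4C<2$ in place of $2$. If $2C\ge1$, our theorem still applies, with a possibly smaller $r$.

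**Remark 3.4.**
The order $\mu q$ in Theorem 3.2 cannot be raised. Take $n=m=1$, $G(x)=\{0\}$, $a(z,x)=f(x)=|x|^{1/q}$ and any $M>0$. Then $S=\{0\}$, condition (1) holds with $\kappa=1$, and
$$Z(z)=\big\{x\ \big|\ |x|\le M^q|x-z|^{\mu q},\ \ |x|\le|z|\big\}.$$
Let $x_0\ne0$ be small. If $\mu q>1$, the rule $x_{k+1}=-M^q|x_k|^{\mu q-1}x_k$ satisfies (6) and gives $|x_{k+1}|=M^q|x_k|^{\mu q}$. If instead $\mu q<1$, the rule $x_{k+1}=-x_k$ satisfies (6), so convergence itself can fail.

**Remark 3.5.**
The proofs hold unchanged for mappings between Banach spaces, provided that every point has a nearest point in $S$. This is the extension indicated in [6, Remark 3.4]. Nearest points can be dispensed with if, in the manner of [5], one bounds the step length instead. Replace $Z(z)$ by
$$W(z)=\big\{x\ \big|\ 0\in A(z,x)+G(x),\ \ \|x-z\|\le2d_S(z)\big\}.$$
After its first sentence, the proof of Lemma 3.1 uses only that $x\in W(z)$. Since $S$ is closed, for each $z$ there is an $s\in S$ with $\|s-z\|\le2d_S(z)$. If $z\in B_{\varepsilon/3}(\bar x)$, then $s\in B_\varepsilon(\bar x)$, and (5) gives $s\in W(z)$. Also $s\in S\cap D(z)$, so $s$ can replace $\pi_z$ in Lemma 2.1 and in the proof of Theorem 3.2. With its other hypotheses unchanged, the theorem therefore holds in arbitrary Banach spaces for the scheme $x_{k+1}\in W(x_k)$.
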